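\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newenvironment{informal}[2]
{\par\medskip\noindent\textbf{#1~\ref{#2} (Informal). }\itshape}
{\par\medskip}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Trim}{\mathsf{Trim}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lst}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{M}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{From Profiles to Schedules: Learning-Augmented Restricted Assignment
without Job Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Profiles to Schedules}
\institute{}
\maketitle

\begin{abstract}
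We study makespan minimization for \textsc{Restricted Assignment} with $n$
jobs, $m$ machines and a prediction. Xefteris showed how to turn a predicted
assignment, in time $(nm)^{\bigO(1/\delta)}$, into a schedule of makespan at
most $\OPT+\delta\Err$, where $\Err$ is the total size of the misplaced jobs.
We strengthen this theorem. Our prediction lists only the job sizes on each
machine, and its error $\D$ is the $\ell_1$ distance between these sorted lists
and those of an optimal schedule. Every predicted assignment yields such a
prediction with $\D\le2\Err$, and $\D$ can be zero even when every job is
misplaced.

First, we give a deterministic algorithm with makespan at most $\OPT+\delta\D$.
Its running time is $(m/\delta)^{\bigO(1/\delta)}$ times a polynomial of fixed
degree. It also gives an exact repair procedure parameterized by $\D$ in place
of $\Err$. With randomization, we obtain the same makespan bound on unrelated
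machines.

Second, we determine the optimal smoothness when the error is measured in any
$\ell_q$ norm. For relative error $\eta$, ratio $1+\bigO(\eta^{q/(2q-1)})$ is
achievable in polynomial time, and no larger exponent is possible unless
$\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A \emph{learning-augmented algorithm} receives, together with its input, a
prediction of unknown quality. Following Lykouris and
Vassilvitskii~\cite{lykouris}, one asks for near-optimal output when the
prediction is right (\emph{consistency}), a worst-case bound when it is wrong
(\emph{robustness}), and a gradual transition between the two
(\emph{smoothness}). For offline NP-hard problems, guarantees with predictions
are known for clustering~\cite{ergun}, Max-Cut~\cite{cohen-addad} and selection
problems~\cite{antoniadis}, among others. The strength of such a guarantee
depends on how much must be predicted and on which mistakes are counted.

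In this work, we consider \textsc{Restricted Assignment}. Each of $n$ jobs has
a size and a set of eligible machines, and we want to minimize the largest load
on the $m$ machines. Lenstra, Shmoys and Tardos~\cite{LST90} gave a
$2$-approximation and proved that ratios below $3/2$ are NP-hard. The optimal
makespan $\OPT$ can be estimated within $11/6+\zeta$ for every fixed
$\zeta>0$~\cite{JR17}.

Our starting point is the work of Xefteris~\cite{xefteris}. There, the
prediction is a possibly infeasible assignment. Its \emph{moved-load error}
$\Err$ is the least total size of the jobs that must change machines to make it
optimal. The main theorem~\cite[Theorem~3]{xefteris} gives makespan at most
$\min\{\OPT+\delta\Err,\alpha\cdot\OPT\}$ in time $(nm)^{\bigO(1/\delta)}$,
where $\alpha$ is any ratio achievable without predictions. A second
algorithm~\cite[Corollary~1]{xefteris} repairs the prediction to any target
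makespan $T\ge\OPT$ in time
$\widetilde{\bigO}(n\,m^{\bigO(\Err)}\Err^{\bigO(\Err)})$.

The bound $\OPT+\delta\Err$ beats $2\OPT$ only if $\Err<\OPT/\delta$. So the
predictor must place all jobs correctly, apart from the load of a constant
number of machines. Confusing two jobs of equal or nearly equal size is charged
in full, although it hardly changes any load. We show that this charge is
unnecessary.

\subsection{Contributions}

The \emph{profile} of a schedule records, for each machine, the sorted list of
the sizes of its jobs. We are given a predicted profile. Its entries need not
be sizes of actual jobs. The \emph{profile error} $\D$ is its $\ell_1$ distance
from the closest profile of an optimal schedule. The profile of a predicted
assignment always satisfies $\D\le2\Err$. On the other hand, $\D$ can be zero
while $\Err$ is the total size of all jobs (Section~\ref{sec:prelim}). Our main
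result is the following.

\begin{informal}{Theorem}{thm:robust}
For every $\delta\in(0,1]$, a predicted profile and an $\alpha$-approximation
algorithm suffice to compute, deterministically, a schedule $\sigma$ with
\[
\Cmax(\sigma)\le\min\{\OPT+\delta\D,\ \alpha\cdot\OPT\}
\]
in time $(m/\delta)^{\bigO(1/\delta)}\,|I|^{\bigO(1)}$, where $|I|$ is the
input length.
\end{informal}

This implies the main theorem of~\cite{xefteris} and improves it in three ways.
The prediction carries less information, the error can be smaller by an
unbounded factor, and the exponent of $n$ no longer depends on $\delta$. The
exponent of $m$ must depend on $\delta$ unless $\mathrm{W[1]}=\mathrm{FPT}$
(Section~\ref{sec:repair}). We do not improve $\alpha$. The same algorithm
performs exact repair.

\begin{informal}{Corollary}{cor:repair}
Given a predicted profile and $T\ge\OPT$, a schedule of makespan at most $T$
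can be found in time $(m(\D+1))^{\bigO(\D+1)}\,|I|^{\bigO(1)}$.
\end{informal}

A randomized algorithm extends the bound $\OPT+\delta\D$ to unrelated machines
(Theorem~\ref{thm:unrelated}). We also consider small errors that are spread
over many machines. For this, let $\D_q$ be the profile error in the $\ell_q$
norm.

\begin{informal}{Theorem}{thm:norms}
For $1\le q\le\infty$, the ratio $1+10\,(\D_q/\OPT)^{q/(2q-1)}$ is achievable
in polynomial time. For $q<\infty$, randomization reduces the coefficient $10$
to any fixed $\delta>0$.
\end{informal}

The exponent is optimal for every $q$ unless $\mathrm{P}=\mathrm{NP}$
(Theorem~\ref{thm:hardness}). For example, if every entry on every machine may
be off by $\eta\cdot\OPT$, then the best possible ratio is
$1+\Theta(\sqrt\eta)$. Also, $\ell_1$ is the only one of these norms that
admits a loss linear in the error.

\paragraph*{Techniques.}
The algorithm of~\cite{xefteris} guesses the $\bigO(1/\delta)$ largest
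misplaced jobs. A profile says nothing about individual jobs, so we work with
counts. For each threshold $t$, compare the predicted and the optimal number of
jobs larger than $t$ on each machine. These two count vectors are within
$\ell_1$ distance $K$, except on a set of thresholds of total length at most
$\D/K$. A dynamic program over the thresholds enumerates the difference where
it is small, and crosses the remaining ranges by linear programming. Rounding
then costs only the total length of these ranges, however large the jobs are.
To control all $m$ loads, we guess a partition of the machines into $\bigO(K)$
blocks and track one quantity per block.

We use several known tools. The rounding is that of Shmoys and
Tardos~\cite{ST93}, with its loss expressed through the thresholds at which the
counts are fractional. Relaxations with integral job counts per size class were
used on identical machines by Buchem et al.~\cite{buchem}. Approximate Pareto
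sets, and their computation from exact pseudo-polynomial algorithms, come from
multiobjective optimization~\cite{PY00,grandoni}. Repeated doubling with
relative rounding is familiar from approximate shortest paths~\cite{zwick}.

\paragraph*{About the prediction model.}
Prediction is plausible when similar instances recur. The individual jobs may
then change from one instance to the next while the mix of sizes on each
machine stays about the same. A profile describes only this mix. It is a
standard observation that an exactly correct profile can be filled with jobs by
bipartite matching. Our results concern incorrect profiles. We do not study how
to learn them.

\paragraph*{Related work.}
Baba et al.~\cite{baba} consider unrelated machines with predicted assignments
of the large jobs. Bampis et al.~\cite{bampis} compare several encodings of a
schedule and recover an optimum from a job order with small displacements. Both
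papers measure errors through individual jobs, and their measures are not
directly comparable with $\D$. Schieber et al.~\cite{schieber} study advice
that is always correct. Their weakest oracle also omits job identities: it
names the machines that run long jobs, and gives ratio about $1.686$ for
\textsc{Restricted Assignment}.

\section{Preliminaries}\label{sec:prelim}

There are $m\ge2$ machines. Job $j\in[n]$ has size $p_j\in\Z_{\ge0}$ and a
nonempty set $\Gamma(j)\subseteq[m]$ of eligible machines. A mapping
$\sigma:[n]\to[m]$ is a \emph{feasible schedule} if $\sigma(j)\in\Gamma(j)$ for
all $j$. Its loads are $L_i(\sigma)=\sum_{j:\sigma(j)=i}p_j$, and its makespan
is $\Cmax(\sigma)=\max_iL_i(\sigma)$. A \emph{fractional assignment} of a set
of jobs gives each of them values $x_{ij}\ge0$ with $\sum_ix_{ij}=1$ and
$x_{ij}=0$ for $i\notin\Gamma(j)$. On \emph{unrelated machines}, job $j$ has a
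size $p_{ij}\in\Z_{\ge0}$ for each $i\in\Gamma(j)$, and loads and profiles use
these sizes. Unless we say otherwise, we mean \textsc{Restricted Assignment}.
We write $t^+=\max\{t,0\}$. The powers of two are $1,2,4,\dots$.

\subsection{Prediction Model}

\begin{definition}[Profile]
The profile of a mapping $\tau:[n]\to[m]$ is the $m\times n$ matrix $P(\tau)$
whose row $P_i(\tau)$ lists the sizes of the jobs in $\tau^{-1}(i)$ in
nonincreasing order, padded with zeros. A \emph{predicted profile} is any
matrix $\hat P\in\Z_{\ge0}^{m\times n}$ with nonincreasing rows.
\end{definition}

\begin{definition}[Profile error]
For $1\le q\le\infty$, let $\dist_q(\tau)=\|P(\tau)-\hat P\|_q$, where the norm
is taken over all $mn$ entries. Define
\[
\D_q=\min\{\dist_q(\sigma^*):\sigma^*\text{ feasible and }
\Cmax(\sigma^*)=\OPT\}.
\]
We abbreviate $\dist=\dist_1$ and $\D=\D_1$.
\end{definition}

Our algorithms do not know the error. Let $\hat L_i=\sum_k\hat P_{ik}$, and let
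$|I|$ be the encoding length of the instance together with $\hat P$. Let $U$ be
one plus the sum of all job sizes and all entries of $\hat P$. Then $\OPT\le U$
and $\dist_q(\tau)\le U$ for all $q$ and all feasible $\tau$.

The next identity is the usual formula for the earth mover's distance on a
line.

\begin{lemma}\label{lem:count}
Let $u,v\in\R_{\ge0}^n$ be nonincreasing, and let $N_u(t)=|\{k:u_k>t\}|$. Then
$\|u-v\|_1=\int_0^\infty|N_u(t)-N_v(t)|\,dt$.
\end{lemma}

\begin{proof}
We have $|u_k-v_k|=\int_0^\infty|\Ind[u_k>t]-\Ind[v_k>t]|\,dt$. Sum over $k$.
The sets $\{k:u_k>t\}$ and $\{k:v_k>t\}$ are prefixes of $[n]$, so their
symmetric difference has size $|N_u(t)-N_v(t)|$.
\qed\end{proof}

For a predicted assignment $\hat\pi:[n]\to[m]$, the error $\Err$
of~\cite{xefteris} is the minimum of $\sum_{j:\sigma^*(j)\ne\hat\pi(j)}p_j$
over all optimal schedules $\sigma^*$.

\begin{proposition}[Comparison with moved-load]\label{prop:compare}
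If $\hat P=P(\hat\pi)$, then every feasible schedule $\tau$ satisfies
$\dist(\tau)\le2\sum_{j:\tau(j)\ne\hat\pi(j)}p_j$. In particular,
$\D\le2\Err$.
\end{proposition}

\begin{proof}
Moving job $j$ changes the counting functions of two rows, each by one on
$[0,p_j)$. By Lemma~\ref{lem:count}, it changes the profile by $2p_j$ in the
$\ell_1$ norm. Move the jobs one at a time and use the triangle inequality.
\qed\end{proof}

No converse holds. Take two disjoint copies of any instance, with the same
optimal schedule in both. Predict each job on the machine that runs its twin.
Then $\D=0$. No job is predicted on an eligible machine, so $\Err=\sum_jp_j$.
The gap is also unbounded for feasible predictions. Take $m$ unit jobs with
$\Gamma(1)=\{1\}$ and $\Gamma(j)=\{j-1,j\}$ for $j\ge2$, and predict each job
on its first eligible machine. Then $\D=2$ and $\Err=m-1$.

\section{Error-Dependent Approximation Guarantees}\label{sec:approx}

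We first describe schedules by their deviations from the predicted counts. We
then give the dynamic program and derive smoothness and robustness. Extensions
are stated in Section~\ref{sec:extensions}.

\subsection{Trajectories and Blocks}

Let $t_1>\dots>t_R=0$ be the distinct numbers among $0$, the job sizes and the
entries of $\hat P$. \emph{Level} $\ell$, for $1\le\ell<R$, has \emph{width}
$w_\ell=t_\ell-t_{\ell+1}$. We put $w_R=0$ and use $0$ as an initial level. Let
$J_\ell$ be the set of jobs of size $t_\ell$, and let $\hat n_{\ell i}$ be the
number of entries of $\hat P_i$ equal to $t_\ell$. Jobs of size zero affect
neither loads nor profiles, so we place them on arbitrary eligible machines.

For $1\le\ell<R$, define the polytope
\[
Q_\ell=\Bigl\{\Bigl(\sum_{j\in J_\ell}x_{ij}-\hat n_{\ell i}\Bigr)_{i\in[m]}:
x\text{ is a fractional assignment of }J_\ell\Bigr\},
\]
and let $Q_R=\R^m$.

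\begin{definition}[Segment and trajectory]
For $0\le a<b\le R$, a \emph{segment} is a sequence $z=(z_a,\dots,z_b)$ of
vectors in $\R^m$ with $z_\ell-z_{\ell-1}\in Q_\ell$ for $a<\ell\le b$. It is a
\emph{trajectory} if $a=0$, $b=R$ and $z_0=z_R=0$.
\end{definition}

A fractional assignment $x$ of all jobs gives a trajectory by
\begin{equation}\label{eq:traj}
z_{\ell i}=\sum_{j:p_j\ge t_\ell}x_{ij}-|\{k:\hat P_{ik}\ge t_\ell\}|
\qquad(1\le\ell<R).
\end{equation}
Conversely, every trajectory arises in this way. The sets $J_\ell$ are
disjoint, so the fractional assignments that witness
$z_\ell-z_{\ell-1}\in Q_\ell$ can be combined. We store these witnesses with
each segment. Since $t_h=\sum_{\ell\ge h}w_\ell$, the load of machine $i$
under $x$ is
\begin{equation}\label{eq:load}
\sum_jp_jx_{ij}=\hat L_i+\sum_{\ell=1}^Rw_\ell z_{\ell i}.
\end{equation}
The trajectory $z^*$ of a feasible schedule $\tau$ is integral, and
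Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:dist}
\|P_i(\tau)-\hat P_i\|_1=\sum_{\ell=1}^Rw_\ell|z^*_{\ell i}|.
\end{equation}

For a segment $z=(z_a,\dots,z_b)$, define its \emph{mass} and its
\emph{fractional width} by
\[
\mu(z)=\sum_{\ell=a+1}^bw_\ell\|z_\ell\|_1,
\qquad
\lambda(z)=\sum_{\ell=a+1}^bw_\ell\,\Ind[z_\ell\notin\Z^m].
\]

\begin{lemma}[Rounding]\label{lem:round}
Given a rational trajectory $z$, one can compute in polynomial time a feasible
schedule $\sigma$ with
$L_i(\sigma)\le\hat L_i+\sum_\ell w_\ell z_{\ell i}+\lambda(z)$ for all $i$.
\end{lemma}

\begin{proof}
Let $x$ be a fractional assignment with trajectory $z$. We build a flow
network. For $1\le\ell<R$, each job $j\in J_\ell$ supplies one unit and has an
arc to a node $(i,\ell)$ for every $i\in\Gamma(j)$. The arc from $(i,\ell)$ to
$(i,\ell+1)$ has capacity $\lceil\sum_{j:p_j\ge t_\ell}x_{ij}\rceil$. The nodes
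$(i,R)$ are sinks.

The assignment $x$ routes all supply, so an integral flow does too. This flow
defines a feasible schedule $\sigma$. By~\eqref{eq:traj}, its trajectory $z'$
satisfies $z'_{\ell i}\le\lceil z_{\ell i}\rceil
\le z_{\ell i}+\Ind[z_\ell\notin\Z^m]$. Now apply~\eqref{eq:load}.
\qed\end{proof}

Fix an integer $K\ge1$. A \emph{block partition} is a partition of $[m]$ into
at most $2K-1$ intervals. There are at most $m^{2K}$ block partitions.

\begin{lemma}[Blocks]\label{lem:blocks}
Let $e_1,\dots,e_m\ge0$ have sum $e$. There is a block partition in which every
block $B$ with $|B|>1$ satisfies $\sum_{i\in B}e_i\le e/K$.
\end{lemma}

\begin{proof}
If $e=0$, use one block. Otherwise, let $s_i=e_1+\dots+e_i$ and $s_0=0$. For
each $h\in[K-1]$, mark the first index $i$ with $s_i\ge he/K$. Make each marked
index a block, and each maximal run of unmarked indices a block. This gives at
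most $2K-1$ blocks. For an unmarked run $\{a,\dots,b\}$, the interval
$(s_{a-1},s_b]\subseteq(0,e]$ contains no point $he/K$ with $h\in[K-1]$. Hence
its length is at most $e/K$.
\qed\end{proof}

\subsection{Smooth Approximation}

Fix a block partition $\B$. For a segment $z=(z_a,\dots,z_b)$ and $B\in\B$, let
\[
f_B(z)=
\begin{cases}
\sum_{\ell=a+1}^bw_\ell\,z_{\ell i}&\text{if }B=\{i\},\\[3pt]
\sum_{\ell=a+1}^bw_\ell\sum_{i\in B}|z_{\ell i}|&\text{if }|B|>1.
\end{cases}
\]
Thus we track the signed load change of a singleton and the total deviation of
a larger block. The \emph{cost vector} of $z$ is
$F(z)=(\mu(z),\lambda(z),(f_B(z))_{B\in\B})$. It has at most $2K+1$
coordinates, and $|f_B(z)|\le\mu(z)$ for every $B$.

A \emph{state} is a pair $(\ell,u)$ with $0\le\ell\le R$, $u\in\Z^m$ and
$\|u\|_1\le K$. There are at most $(R+1)(2m+1)^K$ states. The segment
$(z_a,\dots,z_b)$ \emph{joins} $(a,z_a)$ to $(b,z_b)$. If $z$ ends where $z'$
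starts, their concatenation $z\circ z'$ is a segment, and
$F(z\circ z')=F(z)+F(z')$. Set
\[
S=\lceil\log_2R\rceil,\qquad G=4K(S+1),\qquad
\Sc=\{0\}\cup\{2^h:h\in\Z_{\ge0},\ 2^h\le4U\}.
\]
For all states $\xi=(a,u)$ and $\xi'=(b,v)$ with $a<b$, and for
$h=0,\dots,S$, we compute a list $\Lst_h(\xi,\xi')$ of segments that join $\xi$
to $\xi'$.

\paragraph*{Initial lists.}
For each $M\in\Sc$ and each choice of integers $g$ and $(g_B)_{B\in\B}$ in
$[-G,G]$, we look for a segment $z$ that joins $\xi$ to $\xi'$ and satisfies
\begin{equation}\label{eq:lp}
\mu(z)\le gM/G,\qquad f_B(z)\le g_BM/G\quad\text{for all }B\in\B.
\end{equation}
This is a linear program of polynomial size. Its variables are the $x_{ij}$,
the $z_{\ell i}$, and upper bounds on the $|z_{\ell i}|$. If it is feasible, we
add one solution to $\Lst_0(\xi,\xi')$.

\paragraph*{Trimming.}
If $F(z)\ne0$, the \emph{scale} $M(z)$ is the least power of two that is at
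least $\|F(z)\|_\infty$. The \emph{signature} of $z$ is then
$(M(z),\lfloor G\,F(z)/M(z)\rfloor)$, with the floor taken in each coordinate.
If $F(z)=0$, the scale and the signature are $0$. The operation $\Trim$
discards all segments of scale larger than $4U$ and keeps one segment for each
remaining signature. So it leaves at most $|\Sc|(2G+1)^{2K+1}$ segments. If $z$
and $z'$ have the same signature, then
\begin{equation}\label{eq:trim}
\|F(z)-F(z')\|_\infty\le M(z)/G.
\end{equation}
Algorithm~\ref{alg:main} gives the whole procedure.

\begin{algorithm}[htbp]
\caption{\textsc{ProfileSchedules}$(\hat P,K)$}\label{alg:main}
\begin{algorithmic}[1]
\Require Predicted profile $\hat P$, integer $K\ge1$
\Ensure A list of feasible schedules
\For{every block partition $\B$}
 \State Compute all lists $\Lst_0(\xi,\xi')$ from the programs~\eqref{eq:lp}
 \For{$h=1,\dots,S$}
  \For{all states $\xi,\xi'$ with $\xi$ on an earlier level than $\xi'$}
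   \State $\mathcal{C}\gets\Lst_{h-1}(\xi,\xi')$
   \For{every state $\xi''$ on a level strictly between them}
    \State Add to $\mathcal{C}$ all $z\circ z'$ with
      $z\in\Lst_{h-1}(\xi,\xi'')$, $z'\in\Lst_{h-1}(\xi'',\xi')$
   \EndFor
   \State $\Lst_h(\xi,\xi')\gets\Trim(\mathcal{C})$
  \EndFor
 \EndFor
 \State Round each $z\in\Lst_S((0,0),(R,0))$ by Lemma~\ref{lem:round} and
   output the result
\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis, fix a feasible schedule $\tau$ with trajectory $z^*$. Call
level $\ell$ \emph{sparse} if $\|z^*_\ell\|_1\le K$, and \emph{dense}
otherwise. Levels $0$ and $R$ are sparse. Each sparse level $\ell$ gives a
state $\xi_\ell=(\ell,z^*_\ell)$.

For sparse levels $a<b$, let $\mu_{ab}$ be the mass of $(z^*_a,\dots,z^*_b)$.
By~\eqref{eq:dist}, it is an integer in $[0,U]$, and $\mu_{0R}=\dist(\tau)$.
Let $\Lambda_{ab}$ be the total width of the dense levels in $(a,b]$. A dense
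level $\ell$ contributes at least $Kw_\ell$ to the mass, so
\begin{equation}\label{eq:dense}
\Lambda_{ab}\le\mu_{ab}/K.
\end{equation}
Let $F^*_{ab}$ be the cost vector of $(z^*_a,\dots,z^*_b)$ with its
$\lambda$-coordinate replaced by $\Lambda_{ab}$. For sparse levels $a<c<b$, we
have $F^*_{ab}=F^*_{ac}+F^*_{cb}$ and $\mu_{ab}=\mu_{ac}+\mu_{cb}$.

\begin{lemma}[Correctness of the lists]\label{lem:dp}
Let $0\le h\le S$, and let $a<b$ be sparse levels such that $(a,b]$ contains at
most $2^h$ sparse levels. Then $\Lst_h(\xi_a,\xi_b)$ contains a segment $z$
such that, in every coordinate,
\[
F(z)\le F^*_{ab}+\frac{4(h+1)}{G}\,\mu_{ab}\cdot(1,\dots,1).
\]
\end{lemma}

\begin{proof}
We use induction on $h$. For $h=0$, all levels strictly between $a$ and $b$ are
dense. Let $M$ be the least element of $\Sc$ with $M\ge\mu_{ab}$. Since
$\mu_{ab}$ is an integer, $M\le2\mu_{ab}$. The $\mu$-coordinate and the
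$f_B$-coordinates of $F^*_{ab}$ lie in $[-M,M]$. Round them up to multiples of
$M/G$ (they are all zero if $M=0$). The program~\eqref{eq:lp} with these
right-hand sides is among those we solve, and $(z^*_a,\dots,z^*_b)$ is feasible
for it. In these coordinates, the stored solution $z$ exceeds $F^*_{ab}$ by at
most $M/G\le2\mu_{ab}/G$. Moreover, $z_b$ is integral, so only dense levels
contribute to $\lambda(z)$. Hence $\lambda(z)\le\Lambda_{ab}$.

Now let $h\ge1$. We claim that, before trimming, $\mathcal{C}$ contains a
segment $z$ with
\begin{equation}\label{eq:before}
F(z)\le F^*_{ab}+\frac{4h}{G}\,\mu_{ab}\cdot(1,\dots,1).
\end{equation}
If $(a,b]$ contains at most $2^{h-1}$ sparse levels, this is the induction
hypothesis. Otherwise, let $c$ be the $2^{h-1}$-th sparse level in $(a,b]$.
Then $a<c<b$, and the hypothesis applies to both $(a,c]$ and $(c,b]$. By
additivity, the concatenation of the two resulting segments
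satisfies~\eqref{eq:before}.

Since $4h/G\le1$, inequalities~\eqref{eq:dense} and~\eqref{eq:before} give
$\mu(z)\le2\mu_{ab}$ and $\lambda(z)\le2\mu_{ab}$. As $|f_B(z)|\le\mu(z)$, we
get $\|F(z)\|_\infty\le2\mu_{ab}$. If $\mu_{ab}=0$, then $M(z)=0$. Otherwise
$\mu_{ab}\ge1$, and $M(z)\le4\mu_{ab}$. In both cases
$M(z)\le4\mu_{ab}\le4U$, so $\Trim$ keeps a segment with the signature of $z$.
By~\eqref{eq:trim}, its cost exceeds $F(z)$ by at most $4\mu_{ab}/G$ in each
coordinate.
\qed\end{proof}

\begin{lemma}[Running time]\label{lem:time}
Algorithm~\ref{alg:main} runs in time $(mK)^{\bigO(K)}|I|^{\bigO(1)}$.
\end{lemma}

\begin{proof}
There are at most $m^{2K}$ partitions and $(R+1)(2m+1)^K$ states. The length of
each list, and the number of linear programs for each pair of states, are at
most $|\Sc|(2G+1)^{2K+1}$. Each of the $S$ rounds ranges over triples of states
and pairs of list members. Every stored segment consists of at most $R$
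solutions of programs~\eqref{eq:lp}, so its encoding length is polynomial in
$|I|$ and $\log K$. Both $R$ and $|\Sc|$ are polynomial in $|I|$. The total
time is therefore $(mK)^{\bigO(K)}(S+1)^c\,|I|^{\bigO(1)}$ for an integer
$c=\bigO(K)$. Finally,
$(S+1)^c\le c!\,\exp(S+1)\le c^c\cdot\bigO(R^2)$.
\qed\end{proof}

We can now prove smoothness. The guarantee holds for each machine separately,
and against every feasible schedule at once.

\begin{theorem}[Smoothness]\label{thm:smooth}
Given $\hat P$ and $\delta\in(0,1]$, one can compute deterministically, in time
$(m/\delta)^{\bigO(1/\delta)}|I|^{\bigO(1)}$, a list of feasible schedules with
the following property. For every feasible schedule $\tau$, the list contains a
schedule $\sigma$ with
\[
L_i(\sigma)\le L_i(\tau)+\delta\cdot\dist(\tau)\qquad\text{for all }i\in[m].
\]
In particular, the best schedule in the list has makespan at most
$\OPT+\delta\D$.
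\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $K=\lceil5/\delta\rceil$.
Lemma~\ref{lem:time} gives the running time.

Fix $\tau$ with trajectory $z^*$. Let $d=\dist(\tau)$ and
$e_i=\|P_i(\tau)-\hat P_i\|_1$, so that $\sum_ie_i=d$. Consider the iteration
in which $\B$ is the partition of Lemma~\ref{lem:blocks} for these numbers.
Apply Lemma~\ref{lem:dp} with $a=0$, $b=R$ and $h=S$. Since $4(S+1)/G=1/K$, and
by~\eqref{eq:dense}, the algorithm rounds a trajectory $z$ with
\[
\lambda(z)\le2d/K,\qquad f_B(z)\le f_B(z^*)+d/K\quad\text{for all }B\in\B.
\]

Let $\tilde L_i=\hat L_i+\sum_\ell w_\ell z_{\ell i}$, and let $B$ be the block
of $i$. If $B=\{i\}$, then~\eqref{eq:load} gives
\[
\tilde L_i=\hat L_i+f_B(z)\le\hat L_i+f_B(z^*)+d/K=L_i(\tau)+d/K.
\]
If $|B|>1$, then~\eqref{eq:dist} gives
$f_B(z^*)=\sum_{i'\in B}e_{i'}\le d/K$. Also,
$\hat L_i\le L_i(\tau)+e_i\le L_i(\tau)+d/K$. Hence
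\[
\tilde L_i\le\hat L_i+f_B(z)\le L_i(\tau)+3d/K.
\]
In both cases, Lemma~\ref{lem:round} gives
$L_i(\sigma)\le\tilde L_i+\lambda(z)\le L_i(\tau)+5d/K\le L_i(\tau)+\delta d$.
For the last statement, let $\tau$ be an optimal schedule with
$\dist(\tau)=\D$.
\qed\end{proof}

\subsection{Robust Approximation}

As in~\cite{xefteris}, robustness comes from a second algorithm that ignores
the prediction.

\begin{theorem}[Smoothness \& Robustness]\label{thm:robust}
Suppose that \textsc{Restricted Assignment} has a polynomial-time
$\alpha$-approximation algorithm. Given $\hat P$ and $\delta\in(0,1]$, one can
compute in time $(m/\delta)^{\bigO(1/\delta)}|I|^{\bigO(1)}$ a feasible
schedule $\sigma$ with
$\Cmax(\sigma)\le\min\{\OPT+\delta\D,\ \alpha\cdot\OPT\}$.
\end{theorem}

\begin{proof}
Add the output of the $\alpha$-approximation algorithm to the list of
Theorem~\ref{thm:smooth}, and select a schedule of least makespan.
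\qed\end{proof}

\subsection{Unrelated Machines and Other Norms}\label{sec:extensions}

The dynamic program uses the fact that a job lies on the same level on all
machines. Without this property, we combine Lemma~\ref{lem:blocks} with a
randomized matching algorithm. The next two theorems are proved in
Appendix~\ref{app:extensions}. Their success probability can be amplified by
repetition, and both can be made robust as above.

\begin{theorem}[Unrelated machines]\label{thm:unrelated}
On unrelated machines, given $\hat P$ and $\delta\in(0,1]$, a randomized
algorithm with running time $(nm/\delta)^{\bigO(1/\delta)}|I|^{\bigO(1)}$
returns a feasible schedule whose makespan is at most $\OPT+\delta\D$ with
probability at least $1/2$.
\end{theorem}

From now on, $q\ge1$ is a fixed rational number or $\infty$, and $1/\infty=0$.
Let $\gamma=1/(2-1/q)$. Thus $\gamma=q/(2q-1)$ for finite $q$, and $\gamma=1/2$
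for $q=\infty$.

\begin{theorem}[Smoothness in every norm]\label{thm:norms}
For \textsc{Restricted Assignment}, a deterministic polynomial-time algorithm
finds a feasible schedule of makespan at most
\[
\OPT+10\,\D_q^{\gamma}\,\OPT^{1-\gamma}.
\]
If $q<\infty$, then for every fixed $\delta>0$ a randomized polynomial-time
algorithm achieves this bound with $\delta$ in place of $10$, with probability
at least $1/2$.
\end{theorem}

The exponent cannot be improved, and the condition $q<\infty$ is necessary. The
proof is in Appendix~\ref{app:hardness}.

\begin{theorem}[Optimality]\label{thm:hardness}
Suppose that a polynomial-time algorithm for \textsc{Restricted Assignment}
always finds a feasible schedule of makespan at most
$\OPT+C\,\D_q^{\beta}\,\OPT^{1-\beta}$, for constants $C>0$ and $\beta$ such
that
\begin{enumerate}
\item $\beta>\gamma$, or
\item $q=\infty$, $\beta=1/2$ and $C<1/2$.
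\end{enumerate}
Then $\mathrm{P}=\mathrm{NP}$. If a randomized polynomial-time algorithm does
so with probability at least $1/2$, then $\mathrm{RP}=\mathrm{NP}$.
\end{theorem}

\section{Error-Dependent Repair}\label{sec:repair}

Suppose that we are given an integer $T\ge\OPT$ and want a schedule of makespan
at most $T$. Define
\[
\kappa(T)=1+\min\Bigl\{\frac{\dist(\tau)}{T+1-\Cmax(\tau)}:
\tau\text{ feasible and }\Cmax(\tau)\le T\Bigr\}.
\]
Taking $\tau$ optimal shows that $\kappa(T)\le1+\D/(T+1-\OPT)\le1+\D$.

\begin{corollary}[Repair at makespan $T$]\label{cor:repair}
Given $\hat P$ and an integer $T\ge\OPT$, a feasible schedule of makespan at
most $T$ can be found deterministically in time
$(m\kappa)^{\bigO(\kappa)}|I|^{\bigO(1)}$, where $\kappa=\kappa(T)$ need not be
known.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:smooth} with $1/\delta=1,2,4,\dots$ until the list
contains a schedule of makespan at most $T$. Let $\tau$ attain the minimum in
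$\kappa(T)$. Once $1/\delta\ge\kappa$, we have
$\Cmax(\tau)+\delta\cdot\dist(\tau)<T+1$. Makespans are integers, so the search
stops by then. Hence there are $\bigO(1+\log\kappa)$ calls, each with
$1/\delta<2\kappa$.
\qed\end{proof}

\paragraph*{Hardness.}
The exponent of $m$ cannot be made constant, by the reduction
in~\cite[Theorem~5]{xefteris}. It maps \textsc{Multicolored Clique} with
parameter $k$ to an instance with a predicted assignment and a threshold $T$.
Yes-instances have $\OPT=T$ and $\Err\le3k(k-1)$. No-instances have $\OPT>T$,
because the converse direction of that proof does not use the moved-load
budget. By Proposition~\ref{prop:compare}, the bound $\OPT+\delta\D$ with
$\delta=1/(6k^2)$ separates the two cases. So running time
$f(\delta)|I|^{\bigO(1)}$ in Theorem~\ref{thm:smooth}, for a computable $f$,
would imply $\mathrm{W[1]}=\mathrm{FPT}$.

\section{Applications}\label{sec:applications}

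\subsection{Predicted Assignments}

Given a possibly infeasible assignment $\hat\pi$, set $\hat P=P(\hat\pi)$. No
projection to a feasible schedule is needed. Apply Theorem~\ref{thm:robust} with
$\delta/2$ and the algorithm of~\cite{LST90}. By
Proposition~\ref{prop:compare}, the output satisfies
\[
\Cmax(\sigma)\le\min\{\OPT+\tfrac{\delta}{2}\D,\ 2\OPT\}
\le\min\{\OPT+\delta\Err,\ 2\OPT\}.
\]
Similarly, $\kappa(T)\le1+\D\le1+2\Err$. So Corollary~\ref{cor:repair} replaces
$\Err$ by $\D$ in the exponential part of the repair time of~\cite{xefteris}.
The remaining factor is polynomial here, whereas it is nearly linear in $n$
there.

A small slack makes the repair parameter independent of the unit of size. Fix
$\zeta>0$, and let $T_0$ be the estimate of~\cite{JR17}, with
$\OPT\le T_0\le(11/6+\zeta)\OPT$. For $T=\lfloor(1+\zeta)T_0\rfloor$, we have
$T+1-\OPT\ge\zeta\,\OPT$, and hence $\kappa(T)\le1+\D/(\zeta\,\OPT)$.

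\subsection{Predictions for Large Jobs Only}

Small jobs need not be predicted. A sharp cutoff would be sensitive to small
errors near the cutoff, so we use a continuous one. For an integer
$\theta\ge0$, let
\[
\psi(t)=\min\{t,\ 2(t-\theta)^+\}.
\]
This function is nondecreasing and $2$-Lipschitz, and it maps integers to
integers. It vanishes on $[0,\theta]$ and equals $t$ for $t\ge2\theta$. The
\emph{$\theta$-reduced instance} has sizes $\psi(p_j)$, the same eligible sets,
and predicted entries $\psi(\hat P_{ik})$. We write $L_i^\psi$ and
$\dist_q^\psi$ for its loads and distances. Its profiles are obtained by
applying $\psi$ to each entry, so $\dist_q^\psi(\tau)\le2\,\dist_q(\tau)$.

\begin{lemma}[Restoring the small jobs]\label{lem:small}
Given $\theta$ and a feasible schedule $\sigma'$, one can compute in polynomial
time a feasible schedule $\sigma$ such that, for every feasible $\tau$,
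\[
\Cmax(\sigma)\le\Cmax(\tau)+2\theta
+\max_i\bigl(L_i^\psi(\sigma')-L_i^\psi(\tau)\bigr).
\]
\end{lemma}

\begin{proof}
Consider the fractional assignments that agree with $\sigma'$ on all jobs
larger than $2\theta$. Find one of minimum makespan by linear programming. One
candidate sends a fraction $\psi(p_j)/p_j$ of each job $j$ of positive size to
$\sigma'(j)$, and the rest to $\tau(j)$. Its load on machine $i$ is
$L_i(\tau)+L_i^\psi(\sigma')-L_i^\psi(\tau)$. This bounds the optimum of the
linear program.

The trajectory of the solution we find is integral on all levels with
$t_\ell>2\theta$. The other levels have total width at most $2\theta$. So
Lemma~\ref{lem:round} increases each load by at most $2\theta$.
\qed\end{proof}

Let $\D^{>\theta}$ be the minimum, over optimal schedules $\sigma^*$, of
\[
\sum_{i,k}\bigl|\max\{P_{ik}(\sigma^*),\theta\}
-\max\{\hat P_{ik},\theta\}\bigr|.
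\]
This error is at most $\D$ and does not distinguish between entries below
$\theta$.

\begin{corollary}\label{cor:large}
Given $\hat P$, $\theta$ and $\delta\in(0,1]$, a feasible schedule of makespan
at most $\OPT+2\theta+\delta\D^{>\theta}$ can be found deterministically in
time $(m/\delta)^{\bigO(1/\delta)}|I|^{\bigO(1)}$.
\end{corollary}

\begin{proof}
Let $\sigma^*$ attain $\D^{>\theta}$. Since
$\psi(t)=\psi(\max\{t,\theta\})$, we have
$\dist_1^\psi(\sigma^*)\le2\D^{>\theta}$. Apply Theorem~\ref{thm:smooth} with
$\delta/2$ to the $\theta$-reduced instance. Some schedule $\sigma'$ in the
list has $L_i^\psi(\sigma')\le L_i^\psi(\sigma^*)+\delta\D^{>\theta}$ for all
$i$. Apply Lemma~\ref{lem:small} to every schedule in the list, and return the
best result.
\qed\end{proof}

\appendix

\section{Deferred Proofs for Unrelated Machines and Other Norms}
\label{app:extensions}

\subsection{A Matching Oracle}

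We use the following result on exact matchings~\cite{MVV87,CGM92}. Consider a
bipartite graph with $N$ vertices on each side, integer edge weights of
absolute value at most $W$, and a target weight. If some perfect matching has
exactly the target weight, then a randomized algorithm finds one with
probability at least $1/2$, in time polynomial in $N$ and $W$. (Negative
weights can be removed by a shift, since all perfect matchings have $N$ edges.)

This extends to weight vectors in $\{-W,\dots,W\}^c$. Read each vector as the
digits of a number in base $2NW+1$. Every coordinate of the total weight of a
perfect matching lies in $[-NW,NW]$, so the total number determines the total
vector. Thus all target vectors can be tried in time $(NW)^{\bigO(c)}$.

This is our only use of randomness. A deterministic algorithm for bipartite
exact matching, as announced by Du~\cite{du}, would remove it. None of our
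statements relies on that result.

Call a feasible schedule \emph{$r$-bounded} if it puts at most $r$ jobs of
positive size on each machine. We use the convention $0^0=1$.

\begin{lemma}[Matching oracle]\label{lem:matching}
Consider unrelated machines, and integers $0\le r\le n$ and $K\ge1$.
\begin{enumerate}
\item In deterministic polynomial time, one can compute a feasible schedule
$\sigma$ such that, for every $r$-bounded $\tau$ and all $i$,
\[
L_i(\sigma)\le L_i(\tau)+3r^{1-1/q}\,\dist_q(\tau).
\]
\item If $q<\infty$, a randomized algorithm computes a nonempty list of
feasible schedules in time $(nmK)^{\bigO(K)}|I|^{\bigO(1)}$. For each
$r$-bounded $\tau$, with probability at least $1/2$ the list contains a
schedule $\sigma$ such that, for all $i$,
\[
L_i(\sigma)\le L_i(\tau)+3r^{1-1/q}K^{-1/q}\,\dist_q(\tau).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=mn$. Add $N-n$ dummy jobs of size zero that are eligible everywhere.
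Form a bipartite graph between the $N$ jobs and the slots
$(i,k)\in[m]\times[n]$. Job $j$ is adjacent to $(i,k)$ if $i\in\Gamma(j)$ and,
in addition, $k\le r$ or $p_{ij}=0$. Such an edge $e$ has \emph{deviation}
$\Delta_e=p_{ij}-\hat P_{ik}$.

A perfect matching $H$ defines a feasible schedule $\sigma_H$ and a matrix
$\Delta(H)$ that holds the deviation at each slot. We have
$L_i(\sigma_H)=\hat L_i+\sum_k\Delta_{ik}(H)$. An $r$-bounded schedule $\tau$
gives a perfect matching $H^*$ with $\Delta(H^*)=P(\tau)-\hat P$: put the jobs
of each machine into its slots in nonincreasing order, and fill the other slots
with dummies. If the graph has no perfect matching, there is no such $\tau$,
and we output any feasible schedule.

Fix $\tau$ and let $d=\dist_q(\tau)$. For $k>r$, every perfect matching has
deviation $-\hat P_{ik}$ at slot $(i,k)$. So the rows $\Delta_i(H)$ and
$\Delta_i(H^*)$ differ in at most $r$ entries. H\"older's inequality gives
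\begin{equation}\label{eq:holder}
L_i(\sigma_H)-L_i(\tau)\le
r^{1-1/q}\bigl(\|\Delta_i(H)\|_q+\|\Delta_i(H^*)\|_q\bigr).
\end{equation}

\paragraph*{Part 1.}
For $q<\infty$, let $H$ be a minimum-weight perfect matching for the weights
$\lceil|\Delta_e|^q\rceil$. Deviations are integers, so each weight lies
between $|\Delta_e|^q$ and $2|\Delta_e|^q$. For $q=\infty$, let $H$ be a
perfect matching that minimizes the largest $|\Delta_e|$. In both cases
$\|\Delta(H)\|_q\le2d$, and~\eqref{eq:holder} gives the claim.

\paragraph*{Part 2.}
We put the schedule of Part~1 in the list. This settles the cases $d=0$ and
$r=0$, so assume $d\ge1$ and $r\ge1$.

Enumerate all powers of two $M\le2U$ and all block partitions $\B$. For each
choice, delete the edges with $|\Delta_e|>M$. Give each remaining edge a weight
vector indexed by $\B$. If the slot of $e$ belongs to a machine in block $B$,
then coordinate $B$ of this vector is
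\[
\bigl\lceil KN\cdot2\Delta_e/M\bigr\rceil\quad\text{if }|B|=1,
\qquad
\bigl\lceil KN\,(2|\Delta_e|/M)^q\bigr\rceil\quad\text{if }|B|>1,
\]
and all other coordinates are zero. These integers have absolute value
$\bigO(KN)$. They are computable in polynomial time because $q$ is a fixed
rational. Run the exact matching algorithm for every target vector, and add
$\sigma_H$ to the list for each matching $H$ found. This takes the claimed
time.

Consider the choice with $d\le M<2d$ in which $\B$ is the partition of
Lemma~\ref{lem:blocks} for the numbers $\|\Delta_i(H^*)\|_q^q$. These numbers
sum to $d^q$. No edge of $H^*$ is deleted. With probability at least $1/2$, we
therefore find a perfect matching $H$ with the same weight vector as $H^*$. The
ceilings increase each coordinate of the weight of a perfect matching by an
amount in $[0,N]$. For a block $\{i\}$, it follows that
\[
L_i(\sigma_H)-L_i(\tau)
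=\sum_k\Delta_{ik}(H)-\sum_k\Delta_{ik}(H^*)\le\frac{M}{2K}\le\frac dK,
\]
which is within the claimed bound. For a block $B$ with $|B|>1$, it follows
that
\[
\sum_{i\in B}\|\Delta_i(H)\|_q^q
\le\sum_{i\in B}\|\Delta_i(H^*)\|_q^q+\frac{(M/2)^q}{K}\le\frac{2d^q}{K}.
\]
Hence each $i\in B$ has $\|\Delta_i(H)\|_q\le2K^{-1/q}d$ and
$\|\Delta_i(H^*)\|_q\le K^{-1/q}d$. Now apply~\eqref{eq:holder}.
\qed\end{proof}

\subsection{Proof of Theorem~\ref{thm:unrelated}}

\begin{proof}
Every feasible schedule is $n$-bounded. Apply Part~2 of
Lemma~\ref{lem:matching} with $q=1$, $r=n$ and $K=\lceil3/\delta\rceil$, and
return the best schedule in the list. Taking for $\tau$ an optimal schedule
with $\dist(\tau)=\D$ gives the bound.
\qed\end{proof}

\subsection{Proof of Theorem~\ref{thm:norms}}

\begin{proof}
We may assume $\OPT\ge1$. For the deterministic algorithm, set $K=1$ and use
Part~1 of Lemma~\ref{lem:matching}. For the randomized one, set
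$K=\lceil(10/\delta)^{2q-1}\rceil$ and use Part~2.

Enumerate all $r\in\{0,\dots,n\}$ and all $\theta$ such that $\theta+1$ is a
power of two not exceeding $2U$. For each pair, apply
Lemma~\ref{lem:matching} to the $\theta$-reduced instance. Pass every resulting
schedule to Lemma~\ref{lem:small}, and return the best schedule obtained. This
takes polynomial time.

Let $\sigma^*$ be optimal with $\dist_q(\sigma^*)=\D_q$. Put
\[
\nu=1-1/q,\qquad d=K^{-1/q}\D_q,\qquad y=d^{\gamma}\,\OPT^{1-\gamma}.
\]
Then $y\le U$. Since $\gamma=1/(1+\nu)$, we also have
$y^{1+\nu}=d\cdot\OPT^{\nu}$. Choose $\theta$ so that $\theta+1$ is the least
power of two that is at least $y$. This value is enumerated, and $\theta\le2y$.
Let $r$ be the largest number of jobs of size greater than $\theta$ that
$\sigma^*$ puts on one machine. Then $r\le\OPT/(\theta+1)$, and $\sigma^*$ is
$r$-bounded in the reduced instance. Recall that
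$\dist_q^\psi(\sigma^*)\le2\D_q$. Lemmas~\ref{lem:matching}
and~\ref{lem:small} therefore give a schedule $\sigma$ with
\[
\Cmax(\sigma)\le\OPT+2\theta+6r^{\nu}d,
\]
with probability at least $1/2$ in the randomized case.

If $d=0$, then $\theta=0$ and $\sigma$ is optimal. Otherwise $y>0$, and
$r^{\nu}d\le(\OPT/y)^{\nu}d=y$. The excess over $\OPT$ is then at most
\[
10y=10\,K^{-\gamma/q}\,\D_q^{\gamma}\,\OPT^{1-\gamma}.
\]
For $K=1$ this is the first claim. For finite $q$ we have
$\gamma/q=1/(2q-1)$, so the second choice of $K$ gives the second claim.
\qed\end{proof}

\section{Proof of the Hardness Result}\label{app:hardness}

\begin{proof}[of Theorem~\ref{thm:hardness}]
It is NP-hard to decide whether an instance of \textsc{Restricted Assignment}
with sizes in $\{1,2\}$ has a schedule of makespan at most $2$~\cite{LST90}.
Take such an instance with $m$ machines, and let $h\ge1$ be an integer chosen
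below. Multiply all sizes by $h$. For each machine, add two jobs of each size
$1,2,\dots,2h$ that are eligible only on that machine. These \emph{private}
jobs have total size $4h^2+2h$ on each machine. The prediction lists only the
private jobs. That is, every row of $\hat P$ is the vector $s$ with
\[
s_k=\bigl(2h-\lfloor(k-1)/2\rfloor\bigr)^+.
\]

For a no-instance, every feasible schedule has makespan at least $4h^2+5h$. For
a yes-instance, $4h^2\le\OPT\le4h^2+4h$. So an algorithm whose excess over
$\OPT$ is less than $h$ on yes-instances decides the original problem.

We bound the error on yes-instances. Fix an optimal schedule and a machine, and
let $v$ be the profile of this machine. Its non-private jobs have total size at
most $2h$, so there are at most two of them. Inserting at most two values from
$[0,2h]$ into $s$ gives $v_1=v_2=2h=s_1=s_2$ and
\[
s_k\le v_k\le s_{k-2}\le s_k+1\qquad\text{for }k\ge3.
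\]
Thus $v-s$ is a $0/1$ vector. Its sum is the non-private load, which is at most
$2h$. This holds on every machine, so $\D_q\le(2hm)^{1/q}$.

In case~1, the excess on yes-instances is therefore at most
\[
C'\,(hm)^{\beta/q}\,h^{2-2\beta}=C'\,m^{\beta/q}\,h^{2-\beta/\gamma},
\]
where $C'$ depends only on $C$, $\beta$ and $q$. Since $2-\beta/\gamma<1$, this
is less than $h$ when $h$ is a sufficiently large polynomial in $m$. In case~2,
we have $\D_\infty\le1$, so the excess is at most $C\sqrt{4h^2+4h}$. Since
$C<1/2$, this is less than $h$ for a sufficiently large constant $h$.

In both cases the reduction takes polynomial time. We accept only after
checking that the output is a feasible schedule of makespan less than
$4h^2+5h$. Hence a randomized algorithm yields one-sided error.
\qed\end{proof}

\end{document}
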